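\documentclass{lmcs}
\usepackage{amsmath,amssymb,stmaryrd,hyperref}

\newcommand{\kfill}[5]{\mathsf{fill}^{#1\to #2}\,#3.[\,#4\,]\;#5}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\dM}{\mathsf{dM}}
\newcommand{\Kf}{K^{\natural}}
\newcommand{\Od}{O^{\mathrm{deep}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title[Bounding the Nesting Depth of Kan Fillers]{Bounding the Nesting Depth of
Kan Fillers\\ in Cubical Type Theories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\noindent A boundary problem in cubical type theory asks for a cube with
prescribed faces, to be built from a finite context of hypotheses by
reparameterisation and Kan filling. Dor\'e, Cavallo and M\"ortberg isolated a
small language for such problems. They showed that solvability is undecidable
over a certain fixed context, using two-dimensional goals in which Kan fillers
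are nested arbitrarily deeply.

We prove that in this language, with any of its four theories of
reparameterisation, an obstruction in high dimension cannot be written down
without deep nesting. Over a fixed context $\Gamma$, an unsolvable boundary that
constrains $n$ variables has nesting depth at least
$\frac1{140}\log_2 n-c_\Gamma$. The same bound holds for every cell with
constant boundary that denotes a nonzero element of the $n$-th homotopy group of
the space presented by $\Gamma$. The order $\log n$ is optimal: over the context
of the Eckmann--Hilton argument we construct such cells, of depth at most
$6\lceil\log_2n\rceil$, for all $n\ge2$. It follows from the lower bound that the
undecidability theorem does not extend to goals of bounded depth. Once the
context and the depth bound are fixed, solvability is decidable in polynomial
time, with the dimension as part of the input. The proof removes one layer of
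fillers at a time by restricting to random faces of the cube.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

In homotopy type theory \cite{hott} a space can be presented by generators of
various dimensions and then studied by writing terms. Cubical type theory
\cite{cchm,chm} makes these terms into cubes. Beyond reparameterising a
generator, the way to make a new cube is \emph{Kan filling}, which completes an
open box of cubes that have already been constructed. The sides of the box may be
fillers themselves, so every term has a \emph{nesting depth}.

Dor\'e, Cavallo and M\"ortberg \cite{dcm} extracted from cubical type theory a
language containing just reparameterisations, which they call
\emph{contortions}, and Kan fillers. Their solver looks for a cube with a given
boundary by allowing more and more nested fillers. They also proved that no
solver can settle every goal: there is a fixed context over which solvability is
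undecidable \cite[\S3.2]{dcm}. The goals in that proof are squares whose sides
spell out words in a group, at the cost of one level of nesting per letter. For
solving by contortion alone, on the other hand, they obtain hard instances over a
fixed context from goals that have no fillers but many dimensions
\cite[Proposition~3.4]{dcm}. It is natural to ask whether dimension can also
replace depth in the undecidability theorem.

For a first impression, take the hypotheses of the Eckmann--Hilton argument: a
point $\star$ and two squares $a,b$ whose faces are all $\star$. They present the
space $S^2\vee S^2$. Writing $\partial i\mapsto t$ to put $t$ on both faces in
direction $i$, consider the goal
\begin{equation}\label{eq:whitehead}
[\,\partial i\mapsto b(k,\ell)\mid\partial j\mapsto b(k,\ell)\mid
\partial k\mapsto a(i,j)\mid\partial\ell\mapsto a(i,j)\,].
\end{equation}
It contains no filler, and it is unsolvable because it denotes the Whitehead
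product $[a,b]\neq0$ in $\pi_3(S^2\vee S^2)$. This space has nonzero homotopy
groups in all higher dimensions too. Moreover, with the connections $\vee$ and
$\wedge$ there are doubly exponentially many ways to contort $a$ or $b$ onto a
face of an $n$-cube. So there seems to be plenty of room for unsolvable goals of
small depth in every dimension.

We show that such goals do not exist, over this or any other fixed context. Every
goal of bounded depth that constrains sufficiently many variables is solvable,
and we determine the optimal rate up to a constant factor. For plain cubical
sets, which have neither connections nor fillers, a statement of this kind is due
to Kennett, Riehl, Roy and Zaks \cite{krrz}: if the generators have dimension at
most $d$, with $d\ge1$, then every boundary of dimension above $2d$ is filled by
a degenerate cube. With connections the corresponding statement is false
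(Example~\ref{exa:nocontortion}), and we know of no earlier bound for goals that
contain fillers.

\medskip
\noindent\textbf{Contributions:} We work in the language of \cite{dcm}, with any
one of the cartesian, disjunctive, Dedekind and De~Morgan contortion theories. We
\begin{itemize}
\item prove that for every context $\Gamma$ there is a number $N_\Gamma$ such
  that every boundary of depth at most $k$ which constrains at least
  $N_\Gamma\,2^{140k}$ variables is solvable (Theorem~\ref{thm:main}),
\item deduce that, over a fixed context, a cell with constant boundary needs
  depth $\Omega(\log n)$ to denote a nonzero element of $\pi_n$, whether of
  finite or of infinite order (Corollary~\ref{cor:loops}),
\item deduce that, for each fixed context and each fixed bound on the depth of
  goals, Kan solving is decidable in polynomial time
  (Corollary~\ref{cor:decide}), and
\item show that the logarithmic order is optimal, by constructing for each
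  $n\ge2$ a cell of depth at most $6\lceil\log_2n\rceil$ that denotes an element
  of infinite order in $\pi_n(S^2\vee S^2)$ (Theorem~\ref{thm:tight}).
\end{itemize}
We recall the language in \S\ref{sec:language} and prepare some homotopical tools
in \S\ref{sec:unfolding}. The lower bound is proved in \S\ref{sec:lower} and the
matching construction is given in \S\ref{sec:upper}.

\section{Measuring cubes in cubical type theories}\label{sec:language}

\subsection{Kan cells and their depth}

We follow \cite[\S2]{dcm}. The \emph{dimension terms} in a finite list $\Psi$ of
variables are built from the variables and the endpoints $0,1$ using no
operations (cartesian), $\vee$ (disjunctive), $\vee,\wedge$ (Dedekind), or
$\vee,\wedge,{\sim}$ (De~Morgan), modulo the laws of De~Morgan algebras. Fix one
of these four theories. An \emph{atom} is a variable or an endpoint. A
\emph{contortion} $\psi\colon\Psi\rightsquigarrow S$ assigns a dimension term in
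$\Psi$ to each variable of $S$. It is a \emph{substitution} if all these terms
are atoms.

A \emph{boundary} $\phi$ in $\Psi$ is a list of entries $r=e\mapsto t$. Here $r$
is an atom, $e$ is an endpoint, and the \emph{side} $t$ is a cell on the face
where the \emph{constraint} $r=e$ holds. Any two sides must agree where both of
their constraints hold. A cell \emph{solves} $\phi$ if it restricts to the given
sides. We identify boundaries that describe the same partial cell, as is usual
\cite{cchm,chm}, so order, repetitions and entries with the constraint $0=1$ or
$1=0$ are immaterial. We write $\partial\vec x\mapsto t$ for the entries that put
$t$ on both faces of every variable in $\vec x$.

A \emph{cell context} $\Gamma$ is a finite list of hypotheses $a(S):[\,\phi\,]$,
where the sides of $\phi$ are contorted cells over the earlier hypotheses. A
\emph{contorted cell} is a term $a(\psi)$ with $\psi$ a contortion into $S$. If
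$\psi$ makes the constraint of an entry $r=e\mapsto t$ of $a$ true, then
$a(\psi)$ equals the result of contorting $t$ by $\psi$.

The \emph{Kan cells} are generated from the contorted cells by \emph{fillers}
$\kfill{e}{r}{j}{\phi}{u}$. In such a term $e$ is an endpoint and $r$ an atom, the
sides of $\phi$ but not its constraints may mention the bound variable $j$, and
the \emph{base} $u$ solves $\phi[j\mapsto e]$. The equations for fillers are
\begin{equation}\label{eq:fill}
\kfill{e}{e}{j}{\phi}{u}=u,\qquad
\kfill{e}{r}{j}{\phi}{u}=t[j\mapsto r]\quad\text{if }(e'=e'\mapsto t)\in\phi .
\end{equation}
Substitutions act on Kan cells, but general contortions do not. A boundary is
\emph{solvable} if some Kan cell solves it.

\begin{defi}
A contorted cell has \textbf{depth} $0$ as a term, and a filler has depth one
more than the largest depth of its base and sides. The depth of a Kan cell is the
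least depth of a term equal to it. The depth of a boundary is the largest depth
of a side, and its \textbf{width} is the number of variables that occur in its
constraints. An \textbf{$n$-sphere} is a boundary in $n$ variables whose
constraints are exactly the $2n$ faces.
\end{defi}

Thus an $n$-sphere bounds an $n$-cube, and \eqref{eq:whitehead} is a $4$-sphere of
depth $0$. Substitution never increases depth. Call a filler \emph{stuck} if
neither equation in \eqref{eq:fill} applies to it.

\begin{lem}\label{lem:normal}
Contorted cells that are equal as Kan cells are equal as contorted cells. The
depth of a stuck filler, as a cell, is exactly one more than the largest depth of
its base and sides. Every cell of positive depth equals a stuck filler whose data
$e,r,\phi,u$ are unique up to equality.
\end{lem}
\begin{proof}
We construct normal forms in the manner of \cite[\S2.4]{chm}. Let $N_0(\Psi)$ be
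the set of contorted cells in $\Psi$ modulo their own equality. Let
$N_{k+1}(\Psi)$ be the disjoint union of $N_0(\Psi)$ and the set of well-formed
stuck tuples $(e,r,\phi,u)$ with base and sides in $N_k$. Inductively
$N_k\subseteq N_{k+1}$. A substitution acts on a tuple componentwise, and if the
result is not stuck we replace it by the right-hand side of an applicable
equation in \eqref{eq:fill}. Well-formedness says that all applicable right-hand
sides agree, and an applicable equation stays applicable after a further
substitution. So this action is well defined and functorial.

The union of the $N_k$ has a filling operator that commutes with substitution and
satisfies \eqref{eq:fill}. Evaluating terms in it therefore respects equality. A
term of depth $k$ evaluates to an element of $N_k$ which, read as a term, is
equal to the original one. Hence $N_k$ is exactly the set of Kan cells of depth
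at most $k$, and the three claims follow.
\end{proof}

Only spheres matter for solvability.

\begin{lem}\label{lem:sphere}
Let $\phi$ be a boundary of width $n$. If $\phi$ has a true constraint, or
constrains some variable at just one endpoint, then it is solvable. Otherwise it
is solvable if and only if the $n$-sphere obtained by substituting $0$ for all
unconstrained variables is solvable.
\end{lem}
\begin{proof}
A side with a true constraint is itself a solution. Suppose that the variable $i$
does not occur in the constraints of a boundary $\phi'$, and that $u$ solves
$\phi'[i\mapsto e]$. Then $\kfill{e}{i}{j}{\phi'[i\mapsto j]}{u}$ solves
$(\phi'\mid i=e\mapsto u)$. This settles the case of a variable constrained at one
endpoint. It also extends a solution of the sphere over the unconstrained
variables, one at a time. The converse follows by substitution.
\end{proof}

\subsection{The space presented by a context}

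Read $\vee,\wedge,{\sim}$ as maximum, minimum and $x\mapsto1-x$. A contortion then
denotes a map between real cubes that is $1$-Lipschitz for the maximum norm
$\norm{\cdot}$. The space $X_\Gamma$ is built by attaching, for each hypothesis
$a(S):[\,\phi\,]$ in turn, a cube $[0,1]^S$ along the faces constrained by $\phi$.
We write $\chi_a\colon[0,1]^S\to X_\Gamma$ for the resulting map and put
$\sem{a(\psi)}=\chi_a\circ\psi$. The attaching map of each cube is given by the
denotations of its sides.

\begin{lem}\label{lem:sound}
The assignment $\sem{-}$ extends to Kan cells $t$ in $\Psi$, giving continuous
maps $\sem t\colon[0,1]^\Psi\to X_\Gamma$, so as to respect equality and
substitution. In particular, for $n\ge1$, a solvable $n$-sphere denotes a
null-homotopic map $\partial[0,1]^n\to X_\Gamma$.
\end{lem}
\begin{proof}
Consider $t=\kfill{e}{r}{j}{\phi}{u}$. The denotations of the base and sides glue
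to a map $f$ on the set of pairs $(x,j)$ such that $j=e$ or $x$ satisfies a
constraint of $\phi$. For $x\in[0,1]^\Psi$, let $\delta$ be the minimum of
$\frac14$, $|r(x)-e|$, and the numbers $|r'(x)-e'|$ for the constraints $r'=e'$ of
$\phi$. Obtain $\bar x$ by applying to each coordinate of $x$ the function that is
$0$ on $[0,\delta]$, is $1$ on $[1-\delta,1]$, and is affine in between. Put
\[
\sem t(x)=f\bigl(\bar x,\;e+(1-4\delta)(r(\bar x)-e)\bigr).
\]
Whichever number attains the minimum $\delta$, the argument lies in the domain of
$f$. The formula is continuous and commutes with substitution. For $\delta=0$ it
gives $f(x,r(x))$, which validates \eqref{eq:fill}.
\end{proof}

\section{Unfolding Kan fillers}\label{sec:unfolding}

Fix a context $\Gamma$ and write $X=X_\Gamma$. We will deform a filler into its
base by sliding the target $r$ back to $e$. This needs targets such as
$r\wedge s$, which are not atoms. In this section we make room for them, and then
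check by standard homotopical arguments that the results can be brought back into
the original language.

\subsection{Formal cells}

For a finite list $V$ of variables, let $\dM(V)$ be the free De~Morgan algebra on
$V$, which is finite. Let $V^\natural$ be a list with one variable for each
element of $\dM(V)\setminus\{0,1\}$. The atoms in $V^\natural$ are then the
elements of $\dM(V)$, and every homomorphism $\dM(V)\to\dM(V')$ acts on cells as a
substitution. This makes sense in all four contortion theories.

\begin{defi}
A \textbf{formal cell} over $V$ is a Kan cell in $V^\natural$. A
\textbf{restriction} is a partial function $\rho$ from $V$ to $\{0,1\}$. It
induces an endomorphism of $\dM(V)$, whose action on a formal cell $\tau$ we write
as $\tau|_\rho$.
\end{defi}

If $\rho\subseteq\rho'$ then $(\tau|_\rho)|_{\rho'}=\tau|_{\rho'}$. So enlarging a
restriction preserves equations and does not increase depth.

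\begin{defi}
Let $\tau$ be a formal cell over $V$ of positive depth, with stuck form
$\kfill{e}{r}{j}{\phi}{u}$, and let $s$ be a fresh variable. The
\textbf{unfolding} of $\tau$ is the formal cell
$\tau^s=\kfill{e}{r'}{j}{\phi}{u}$ over $(V,s)$, where $r'=r\wedge s$ if $e=0$ and
$r'=r\vee{\sim}s$ if $e=1$.
\end{defi}

\begin{lem}\label{lem:unfold}
Let $\tau$ have depth $k\ge1$ and let $\rho$ be a restriction of $V$.
\begin{enumerate}
\item $\tau^s|_{s\mapsto1}=\tau$, and $\tau^s|_{s\mapsto0}$ has depth less than
  $k$.
\item If $\tau|_\rho$ has depth $k$, then $\tau^s|_\rho=(\tau|_\rho)^s$.
\item If $\tau|_\rho$ has depth less than $k$, then so does $\tau^s|_\rho$.
\end{enumerate}
\end{lem}
\begin{proof}
By Lemma~\ref{lem:normal}, $\phi$ and $u$ have depth less than $k$. This gives
(1), as $\tau^s|_{s\mapsto0}=u$. If the tuple $(e,r,\phi,u)|_\rho$ is not stuck,
then neither is $(e,r',\phi,u)|_\rho$, so $\tau|_\rho$ and $\tau^s|_\rho$ both have
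depth less than $k$. If it is stuck, then it is the stuck form of $\tau|_\rho$.
In that case $\tau^s|_\rho=(\tau|_\rho)^s$, and by Lemma~\ref{lem:normal} this
cell has depth at most that of $\tau|_\rho$.
\end{proof}

\subsection{From homotopies back to Kan cells}

A \emph{plain} cubical set $Y$ has faces and degeneracies only, and we write $|Y|$
for its geometric realisation. We use two facts from the homotopy theory of plain
cubical sets \cite[Chapter~8]{cisinski}, \cite{jardine}. First, $|Y|$ is naturally
weakly equivalent, by the canonical map, to the homotopy colimit of the cubes of
$Y$ over its category of elements. Second, if every open box in $Y$ has a filler,
then a map $\partial\square^n\to Y$ with null-homotopic realisation extends over
$\square^n$.

The Kan cells over $\Gamma$ form a plain cubical set $K$, in which open boxes have
fillers by Lemma~\ref{lem:sphere}. The formal cells form a plain cubical set
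$\Kf$, whose cubes in the variables $V$ are the formal cells over $V$. Those of
depth $0$ form $\Kf_0\subseteq\Kf$. The inclusions $V\subseteq V^\natural$ give a
map $\iota\colon K\to\Kf$. Evaluating the elements of $\dM(V)$ at a point of
$[0,1]^V$ and applying Lemma~\ref{lem:sound} gives a map
$\sem-\colon|\Kf|\to X$.

\begin{lem}\label{lem:contorted}
The map $\sem-\colon|\Kf_0|\to X$ is a weak equivalence.
\end{lem}
\begin{proof}
Let $Y_S$ be the plain cubical set whose cubes in $V$ are the contortions
$V^\natural\rightsquigarrow S$. It is contractible, by the homotopy in a new
direction $\ell$ that replaces each component $r$ by $r\vee\ell$. Here the join is
that of $\dM(V,\ell)$ in the cartesian theory, and that of the contortion theory in
the other three.

We argue by induction on $\Gamma$. By Lemma~\ref{lem:normal}, a new hypothesis
$a(S):[\,\phi\,]$ changes $\Kf_0$ by attaching $Y_S$ along the subobject $A$ of
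contortions that satisfy a constraint of $\phi$. It changes $X$ by attaching
$[0,1]^S$ along the corresponding union $B$ of faces. Both $A$ and $B$ are covered
by one piece for each constraint. Corresponding intersections of pieces are both
empty, or are of the form $Y_{S'}$ and $[0,1]^{S'}$ and so both contractible.
Hence $|A|\to B$ is a weak equivalence, and the gluing lemma completes the step.
\end{proof}

\begin{lem}\label{lem:retract}
The map $|\iota|\colon|K|\to|\Kf|$ has a left homotopy inverse.
\end{lem}
\begin{proof}
Let $F(S)$ be the plain cubical set of cartesian Kan cells over the context with
the single hypothesis $c(S):[\ ]$. We first contract it to the point
$o=c(0,\dots,0)$. By Lemma~\ref{lem:sphere}, the boundary
$[\,\ell=0\mapsto o\mid\ell=1\mapsto c(S)\,]$ has a solution $\tilde c$ in
$(S,\ell)$. For each cell $t$ of $F(S)$ we define a cell $Ht$, with one more
variable $\ell$, by $H(c(\psi))=\tilde c[\psi]$ and
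\[
H\bigl(\kfill{e}{r}{j}{\phi}{u}\bigr)=
\kfill{e}{r}{j}{H\phi\mid\ell=0\mapsto o\mid\ell=1\mapsto t'}{(Hu)},
\]
where $t'=\kfill{e}{j}{j'}{\phi[j\mapsto j']}{u}$ and $H$ acts on $\phi$ side by
side. By induction, $Ht$ is well formed and has faces $o$ and $t$ in direction
$\ell$, and $H$ commutes with substitution and respects \eqref{eq:fill}. So
$|F(S)|$ is contractible.

A substitution $S'\to S$ induces $F(S')\to F(S)$. We thus have three functors from
plain cubes to contractible spaces,
\[
I(V)=[0,1]^V,\qquad E_1(V)=|F(V)|,\qquad E_2(V)=|F(V^\natural)|.
\]
The cell $c(V)$ and the projection $V^\natural\to V$ give natural maps
$I\to E_1\leftarrow E_2$. Write $Y\odot E$ for the homotopy colimit of $E$ over
the category of elements of $Y$. We obtain weak equivalences, natural in $Y$,
\[
|Y|\leftarrow Y\odot I\to Y\odot E_1\leftarrow Y\odot E_2 .
\]
Each Kan cell $t$ in $S$ over $\Gamma$ gives a map $F(S)\to K$, by replacing $c$
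with $t$. These maps assemble into $e_1\colon K\odot E_1\to|K|$ and
$e_2\colon\Kf\odot E_2\to|K|$. On $K\odot I$ the map $e_1$ is the canonical one, so
$e_1$ is a weak equivalence. Now $e_2\circ(\iota\odot E_2)$ is the composite of
$K\odot E_2\to K\odot E_1$ with $e_1$, so it is a weak equivalence as well. Hence
$\iota\odot E_2$ has a left inverse in the homotopy category, where it is
isomorphic to $|\iota|$.
\end{proof}

\begin{prop}\label{prop:transfer}
Let $\phi$ be an $n$-sphere with $n\ge1$. Suppose that its realisation
$\partial[0,1]^n\to|\Kf|$ is homotopic to a map $f$ with values in $|\Kf_0|$, and
that $\sem f$ is null-homotopic in $X$. Then $\phi$ is solvable.
\end{prop}
\begin{proof}
By Lemma~\ref{lem:contorted}, $f$ is null-homotopic. By Lemma~\ref{lem:retract}, so
is the realisation of $\phi$ in $|K|$. As open boxes in $K$ have fillers, $\phi$
extends to a cube of $K$.
\end{proof}

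\section{Removing fillers by random restriction}\label{sec:lower}

To contract a sphere of depth $0$, we will add noise to a point of the cube and
average the values of the sphere. In high dimension the noisy point almost always
lands on a face, so the average is defined throughout the cube. This works because
contortions are $1$-Lipschitz. It does not give a logarithmic bound for fillers,
whose Lipschitz constants can grow exponentially with their depth.

We therefore use the same noise to remove the fillers first. Pushing the noisy
point onto all faces within some \emph{margin} determines a random restriction.
We show that either the outermost filler almost always survives, or it almost
always disappears once the margin is slightly increased. In the first case we
unfold it to its base, and in the second we simply restrict. Each layer costs a
constant amount of margin, and each unit of margin costs a constant factor in the
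dimension.

\subsection{A noise distribution}

Fix positive integers $n$ and $M$, and put $q=2^{-10}$ and $\alpha=q/(1+q)$. Let
$\mu$ be the product measure on $\Xi=\{0,\dots,M\}^n$ under which each coordinate
takes the value $j$ with probability proportional to $q^j$. Let
$\zeta\in\{-1,1\}^n$ have independent coordinates, each equal to $1$ with
probability $\alpha$. Write $\xi\oplus\zeta$ for $\xi+\zeta$ with each coordinate
truncated to $\{0,\dots,M\}$. For every $\zeta$ we have
\begin{equation}\label{eq:step}
\norm{(\xi\oplus\zeta)-\xi}\le1,\qquad
\norm{(\xi\oplus\zeta)-(\xi'\oplus\zeta)}\le\norm{\xi-\xi'} .
\end{equation}
For $D\subseteq\Xi$ put
$D^+=\{\xi\mid\Pr_\zeta[\xi\oplus\zeta\in D]>\frac12\}$. The random walk
$\xi\mapsto\xi\oplus\zeta$ has the usual properties of an expander \cite{hlw}, with
constants independent of $n$ and $M$.

\begin{lem}\label{lem:noise}
If $\xi$ has law $\mu$ and is independent of $\zeta$, then $\xi\oplus\zeta$ has law
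$\mu$. Moreover:
\begin{enumerate}
\item If no point of $S\subseteq\Xi$ is within distance $1$ of a point of
  $S'\subseteq\Xi$, then $\mu(S)\le\frac1{16}$ or $\mu(S')\le\frac1{16}$.
\item If $\mu(D)\ge1-\gamma$ with $\gamma\le\frac14$, then
  $\mu(D^+)\ge1-\gamma/16$.
\item Every $v\colon\Xi\to\mathbb R^N$ satisfies
  $\mathbb E\norm{v(\xi)-\mathbb Ev}_2^2\le
  \mathbb E\norm{v(\xi)-v(\xi\oplus\zeta)}_2^2$.
\end{enumerate}
\end{lem}
\begin{proof}
Since $\alpha=q(1-\alpha)$, the walk is reversible with respect to $\mu$. So $\mu$
is stationary and the operator $Tf(\xi)=\mathbb E_\zeta f(\xi\oplus\zeta)$ is
self-adjoint on $L^2(\mu)$. For $n=1$, it acts on the differences
$d_j=f(j)-f(j-1)$, $1\le j\le M$, by
$d_j\mapsto\alpha d_{j+1}+(1-\alpha)d_{j-1}$, where $d_0=d_{M+1}=0$. This matrix is
similar to the symmetric tridiagonal matrix with zero diagonal and off-diagonal
entries $\sqrt{\alpha(1-\alpha)}$. Its eigenvalues thus have modulus at most
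$2\sqrt{\alpha(1-\alpha)}\le2\sqrt q=\frac1{16}$. For general $n$ the operator is a
tensor power, so $T$ has norm at most $\frac1{16}$ on functions of mean zero.

In (1) we have $\langle1_S,T1_{S'}\rangle=0$, and so
$\mu(S)\mu(S')\le\frac1{16}\sqrt{\mu(S)\mu(S')}$. In (2), the function
$T1_{\Xi\setminus D}$ has mean at most $\frac14$ and variance at most $\gamma/256$.
By Chebyshev's inequality it reaches $\frac12$ with probability at most
$\gamma/16$. In (3), the right-hand side is $2\langle v,v-Tv\rangle$, which is at
least $\frac{15}8$ times the left-hand side.
\end{proof}

\subsection{Atlases of formal cells}

We rescale the cube to $Q=[0,M]^n$. Our null-homotopy will be defined on the open
box
\[
P=(\partial Q\times[0,1])\cup(Q\times\{1\}),
\]
whose last coordinate is the strength of the noise. The space $P$ is compact and
contractible. We call $\partial Q\times\{0\}$ its \emph{rim}, and identify it with
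$\partial[0,1]^n$ by scaling.

Let $0\le m<M/2$ and $z\in\mathbb R^V$. The restriction $\rho_m(z)$ sends $v\in V$
to $0$ if $z_v\le m$ and to $1$ if $z_v\ge M-m$. We define $\rho^\circ_m(z)$ in the
same way with strict inequalities. If $m+c<M/2$, then
\begin{equation}\label{eq:margin}
\norm{z-z'}\le c\quad\text{implies}\quad\rho_m(z')\subseteq\rho_{m+c}(z).
\end{equation}
Let $h_m\colon\mathbb R\to[0,1]$ be $0$ up to $m$, be $1$ from $M-m$ on, and be
affine in between. We apply it to vectors coordinatewise. A formal cell $\tau$ over
$V$ has a characteristic map $\hat\tau\colon[0,1]^V\to|\Kf|$. As $h_m(z)$ lies on
the face described by $\rho_m(z)$, the point $\hat\tau(h_m(z))$ depends on $\tau$
only through $\tau|_{\rho_m(z)}$.

\begin{defi}\label{def:atlas}
An \textbf{atlas} of depth $k$, margin $m\in[0,M/2)$ and error $\gamma<1$ consists
of a finite list $V$ of variables, a continuous map
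$z\colon P\times\Xi\to\mathbb R^V$, and a set of \textbf{patches} $(O,\xi,\tau)$.
In a patch, $O\subseteq P$ is open, $\xi\in\Xi$, and $\tau$ is a formal cell over
$V$ of depth at most $k$. It is a patch \emph{at} $(p,\xi)$ if $p\in O$. We require
the following.
\begin{itemize}
\item[(A1)] $\norm{z(p,\xi)-z(p,\xi')}\le\norm{\xi-\xi'}$ for all $p,\xi,\xi'$. For
  $p$ on the rim, $z(p,\xi)$ does not depend on $\xi$, and we write it as $z(p)$.
\item[(A2)] Let $\tau$ and $\tau'$ be the cells of patches at $(p,\xi)$ and
  $(p,\xi')$, where $\norm{\xi-\xi'}\le2$ or $p$ is on the rim. Then $\tau$ and
  $\tau'$ become equal under $\rho_m(z(p,\xi))$.
\item[(A3)] For every $p$, the set
  $D_p=\{\xi\mid\text{there is a patch at }(p,\xi)\}$ has measure at least
  $1-\gamma$.
\end{itemize}
The \textbf{trace} of the atlas is the map from the rim to $|\Kf|$ that sends $p$
to $\hat\tau(h_m(z(p)))$, for any patch $(O,\xi,\tau)$ with $p\in O$.
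\end{defi}

The trace is well defined by (A2) and (A3), and it is continuous because the sets
$O$ are open. An atlas remains an atlas when its margin is increased within
$[0,M/2)$, and increasing the margin gradually changes the trace by a homotopy.
Since $\Xi$ is finite, we have $D_{p_0}\subseteq D_p$ for all $p$ close enough to a
given $p_0$.

\begin{lem}\label{lem:start}
Let $\phi$ be an $n$-sphere of depth at most $k$. If $M>6$ and
$n\ge3\cdot2^{10M}$, then there is an atlas of depth $k$, margin $3$ and error
$\frac1{16}$ whose trace is homotopic to the realisation of $\phi$.
\end{lem}
\begin{proof}
Let $V=(i_1,\dots,i_n)$ be the variables of $\phi$, and put
$z((x,\lambda),\xi)=x+\lambda\xi$. This satisfies (A1). Regard the side of $\phi$ at
$i_l=e$ as a formal cell $\phi_{l,e}$ over $V$. For all $l$ and $\xi$, take the
patches
\[
(\{p\mid z_l(p,\xi)<1\},\ \xi,\ \phi_{l,0})\qquad\text{and}\qquad
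(\{p\mid z_l(p,\xi)>M-1\},\ \xi,\ \phi_{l,1}).
\]
In the situation of (A2), $\rho_3(z(p,\xi))$ makes the constraints of both sides
true, so the sides become equal because $\phi$ is a boundary.

For (A3), let $p=(x,\lambda)$. If some $x_l=M$, then $D_p=\Xi$. If some $x_l=0$,
then $D_p$ contains the event $\xi_l=0$, which has probability at least $1-q$.
Otherwise $\lambda=1$, and $D_p$ contains every $\xi$ with a coordinate equal to
$M$. Each coordinate equals $M$ with probability at least $(1-q)q^M$. So the
probability that none does is at most $\exp(-3(1-q))<\frac1{16}$.

The trace is the realisation of $\phi$ composed with $h_3$. The maps $h_m$ for
$0\le m\le3$ all send $\partial Q$ to $\partial[0,1]^n$, and $h_0$ is the scaling
map.
\end{proof}

\subsection{Lowering the depth}

The next lemma removes one layer of fillers, at the price of a larger error.

\begin{lem}\label{lem:peel}
Suppose given an atlas of depth $k\ge1$, margin $m$ and error $\frac1{16}$, with
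$m+4<M/2$. Then there is an atlas of depth $k-1$, margin $m+4$ and error $\frac14$
with homotopic trace.
\end{lem}
\begin{proof}
For a patch $(O,\xi,\tau)$, and for each restriction $\rho$ such that $\tau|_\rho$
has depth less than $k$, put
\[
\Od=\{p\in O\mid\tau|_{\rho_m(z(p,\xi))}\text{ has depth }k\},\qquad
O^\rho=\{p\in O\mid\rho\subseteq\rho^\circ_{m+2}(z(p,\xi))\}.
\]
These sets are open, since a small change of $z$ can only shrink $\rho_m(z)$ and can
only enlarge $\rho^\circ_{m+2}(z)$. Let $A_p$ be the set of $\xi$ that have a patch
with $p\in\Od$. Let $B_p$ be the set of $\xi$ that have a patch with $p\in O^\rho$
for some $\rho$. By (A2), if $\xi\in A_p$ then $p\in\Od$ for \emph{every} patch at
$(p,\xi)$.

\emph{One of the two cases is typical.} Let $\xi\in D_p\setminus A_p$ and
$\xi'\in D_p$ with $\norm{\xi-\xi'}\le1$. Let $\tau,\tau'$ be the cells of patches at
$(p,\xi)$ and $(p,\xi')$, and put $\rho=\rho_m(z(p,\xi))$. Then
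$\tau'|_\rho=\tau|_\rho$ has depth less than $k$, and
$\rho\subseteq\rho^\circ_{m+2}(z(p,\xi'))$ by (A1) and \eqref{eq:margin}. So
$\xi'\in B_p$. Lemma~\ref{lem:noise}(1) therefore applies to $D_p\setminus A_p$ and
$D_p\setminus B_p$, and shows that the open sets
\[
U_A=\{p\mid\mu(A_p)\ge\tfrac78\},\qquad U_B=\{p\mid\mu(B_p)\ge\tfrac78\}
\]
cover $P$. Choose a continuous $\beta\colon P\to[0,1]$ whose closed supports satisfy
$\supp(1-\beta)\subseteq U_A$ and $\supp\beta\subseteq U_B$.

\emph{The new atlas.} Add a fresh variable $s$ to $V$, and put
$z'(p,\xi)=(z(p,\xi),M\beta(p))$. Then (A1) still holds. For each old patch
$(O,\xi,\tau)$ and each $\rho$ as above, take the following patches, omitting those
whose open set is empty:
\[
\begin{array}{rl}
\text{(i)}&(\Od\setminus\supp\beta,\ \xi,\ \tau^s|_{s\mapsto0}),\\[2pt]
\text{(ii)}&(\Od\cap O^\rho,\ \xi,\ \tau^s|_\rho),\\[2pt]
\text{(iii)}&(O^\rho\setminus\supp(1-\beta),\ \xi,\ \tau|_\rho).
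\end{array}
\]
If $\Od$ is nonempty then $\tau$ has depth $k$, so $\tau^s$ is defined. All the new
cells have depth less than $k$ by Lemma~\ref{lem:unfold}.

\emph{Condition (A3).} If $p\notin\supp\beta$, then $p\in U_A$ and the patches (i)
cover $A_p$. If $p\notin\supp(1-\beta)$, then $p\in U_B$ and the patches (iii) cover
$B_p$. Otherwise $p\in U_A\cap U_B$, and the patches (ii) cover $A_p\cap B_p$, which
has measure at least $\frac34$.

\emph{Condition (A2).} Take new patches at $(p,\xi)$ and $(p,\xi')$ as in (A2), made
from old cells $\tau$ and $\tau'$, and let $R=\rho_{m+4}(z'(p,\xi))$. By (A1) and
\eqref{eq:margin}, $R$ contains $\rho_m(z(p,\xi))$ and the restrictions used to form
the two new cells. So under $R$ the first new cell becomes $\tau^s|_R$ in cases (i)
and (ii), and $\tau|_R$ in case (iii). The same holds for the second, with $\tau'$.

If $\beta(p)=1$, then $R$ sends $s$ to $1$. The two cells become $\tau|_R$ and
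$\tau'|_R$, which are equal by the old (A2). If $\beta(p)<1$, then case (iii) does not
occur. So $\tau$ and $\tau'$ become the same cell of depth $k$ under
$\rho_m(z(p,\xi))$, and Lemma~\ref{lem:unfold}(2) gives $\tau^s|_R=(\tau')^s|_R$.

\emph{The trace.} Write $h=h_{m+4}$. Let $p$ be on the rim, and let $(O,\xi,\tau)$ be
any old patch with $p\in O$. If $p\in U_A$, then $p\in\Od$ by (A2). For
$\theta\in[0,1]$ put
\[
G(p,\theta)=
\begin{cases}
\widehat{\tau^s}\bigl(h(z(p)),\ \theta+(1-\theta)\,h(M\beta(p))\bigr)
  &\text{if }p\in U_A,\\
\hat\tau\bigl(h(z(p))\bigr)&\text{if }p\notin\supp(1-\beta).
\end{cases}
\]
By (A2) and Lemma~\ref{lem:unfold}(2), neither formula depends on the patch. The two
cases are open and cover the rim. On their overlap $\beta=1$, so the formulas agree by
Lemma~\ref{lem:unfold}(1). Thus $G$ is a homotopy from the new trace to the old trace
taken with margin $m+4$.
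\end{proof}

To iterate this, we have to bring the error back down without weakening (A2). We let
each $\xi$ borrow the cells of its neighbours, provided that one step of the walk from
$\xi$ finds a cell with probability more than $\frac12$.

\begin{lem}\label{lem:repair}
Suppose given an atlas of depth $k$, margin $m$ and error $\gamma\le\frac14$, with
$m+3<M/2$. Then there is an atlas of depth $k$, margin $m+3$ and error $\gamma/16$
with homotopic trace.
\end{lem}
\begin{proof}
Keep $V$ and $z$. For each old patch $(O,\eta,\tau)$ and each $\xi$ with
$\norm{\xi-\eta}\le1$, take the new patch
\[
(\{p\in O\mid\xi\in D_p^+\},\ \xi,\ \tau).
\]
Its first component is open. There is a new patch at $(p,\xi)$ exactly when
$\xi\in D_p^+$, so (A3) follows from Lemma~\ref{lem:noise}(2). On the rim, (A2) is
inherited, and the new trace is the old trace taken with margin $m+3$.

It remains to check (A2) for new patches at $(p,\xi)$ and $(p,\xi')$ with
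$\norm{\xi-\xi'}\le2$. Let them come from old patches at $(p,\eta)$ and $(p,\eta')$,
with cells $\tau$ and $\tau'$. Two events of probability more than $\frac12$ intersect,
so there is a single $\zeta$ for which both $\nu=\xi\oplus\zeta$ and
$\nu'=\xi'\oplus\zeta$ lie in $D_p$. Let $\sigma$ and $\sigma'$ be the cells of old
patches at $(p,\nu)$ and $(p,\nu')$. By \eqref{eq:step}, consecutive points in the
sequence $\eta,\nu,\nu',\eta'$ are within distance $2$. Hence $\tau$, $\sigma$ and
$\sigma'$ become equal under $\rho_m(z(p,\nu))$, while $\sigma'$ and $\tau'$ become
equal under $\rho_m(z(p,\nu'))$. Both $\nu$ and $\nu'$ are within distance $3$ of $\xi$,
so both restrictions are contained in $\rho_{m+3}(z(p,\xi))$.
\end{proof}

\subsection{Averaging contorted cells}

Once no fillers remain we can average. The idea of producing a null-homotopy from a
Poincar\'e inequality, such as Lemma~\ref{lem:noise}(3), appears in recent work on
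spheres of Banach spaces \cite{bglmps,ccw}. This is the only step whose constants
depend on $\Gamma$.

\begin{lem}\label{lem:average}
There are $\gamma_\Gamma>0$ and an integer $L_\Gamma\ge1$, depending only on $\Gamma$,
with the following property. If $f$ is the trace of an atlas of depth $0$, margin $m$
and error at most $\gamma_\Gamma$, and $M-2m\ge L_\Gamma$, then $\sem f$ is
null-homotopic in $X$.
\end{lem}
\begin{proof}
The space $X$ arises by attaching finitely many cubes along unions of faces. It is
therefore a compact finite-dimensional absolute neighbourhood retract \cite{hu}. Embed
it in the unit ball of some Euclidean space $\mathbb R^N$, and choose
$0<\varepsilon\le1$ such that the closed $2\varepsilon$-neighbourhood $W$ of $X$
retracts onto $X$. By uniform continuity, choose $L_\Gamma$ such that each of the
finitely many maps $\chi_a$ sends points within $1/L_\Gamma$ of each other in the
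maximum norm to points within $\varepsilon$ of each other. Put
$\gamma_\Gamma=\varepsilon^2/8$.

Each $p$ has a closed neighbourhood on which $D_{p'}\supseteq D_p$, and finitely many of
these cover $P$. So there are closed sets $C_\xi\subseteq\{p\mid\xi\in D_p\}$ with
$\mu\{\xi\mid p\in C_\xi\}\ge1-\gamma_\Gamma$ for every $p$. For $p\in C_\xi$ put
\[
v(p,\xi)=\sem{\hat\tau(h_m(z(p,\xi)))}\in X,
\]
where $\tau$ is the cell of any patch at $(p,\xi)$. By (A2) this is well defined, and it
is continuous in $p$. Extend each $v(-,\xi)$, by Tietze's theorem, to a continuous map
from $P$ to the unit ball.

Suppose that $p\in C_\xi\cap C_{\xi'}$ and $\norm{\xi-\xi'}\le1$. By (A2) we can compute
$v(p,\xi)$ and $v(p,\xi')$ from the same cell. That cell has depth $0$, so it denotes
some $\chi_a$ composed with a $1$-Lipschitz map. The two points at which it is evaluated
are within $1/(M-2m)$ of each other. Hence $\norm{v(p,\xi)-v(p,\xi')}_2\le\varepsilon$.

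Let $g(p)=\mathbb E_\xi\,v(p,\xi)$. With probability at least $1-2\gamma_\Gamma$, the
point $p$ lies in both $C_\xi$ and $C_{\xi\oplus\zeta}$. So Lemma~\ref{lem:noise}(3)
gives
\[
\mathbb E_\xi\norm{v(p,\xi)-g(p)}_2^2\le\varepsilon^2+4\cdot2\gamma_\Gamma
=2\varepsilon^2 .
\]
The $\xi$ with $p\in C_\xi$ have measure at least $\frac12$, so one of them satisfies
$\norm{v(p,\xi)-g(p)}_2\le2\varepsilon$. Thus $g$ maps $P$ continuously into $W$. If $p$
is on the rim, then this $v(p,\xi)$ is $\sem{f(p)}$. So on the rim the straight-line
homotopy from $\sem f$ to $g$ stays in $W$. As $P$ is contractible, $\sem f$ is
null-homotopic in $W$, and hence in its retract $X$.
\end{proof}

\subsection{The lower bound and its consequences}

\begin{thm}\label{thm:main}
For each of the four contortion theories and every cell context $\Gamma$, there is a
number $N_\Gamma$ such that, for all $k\ge0$, every boundary over $\Gamma$ of depth at
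most $k$ and width at least $N_\Gamma\,2^{140k}$ is solvable. Equivalently, an unsolvable
boundary of width $n\ge1$ has depth greater than
$\frac1{140}(\log_2n-\log_2N_\Gamma)$.
\end{thm}
\begin{proof}
Choose an integer $b\ge0$ with $16^{-1-b}\le\gamma_\Gamma$, and put
\[
N_\Gamma=3\cdot2^{10(6+6b+L_\Gamma)},\qquad m=3+7k+3b,\qquad M=2m+L_\Gamma .
\]
Then $N_\Gamma\,2^{140k}=3\cdot2^{10M}$. By Lemma~\ref{lem:sphere} it suffices to solve an
$n$-sphere $\phi$ of depth at most $k$ with $n\ge3\cdot2^{10M}$.

Start from the atlas of Lemma~\ref{lem:start}. Applying Lemma~\ref{lem:peel} and then
Lemma~\ref{lem:repair} lowers the depth by one, raises the margin by $7$, and leaves the
error at most $\frac1{16}$. Do this $k$ times, and then apply Lemma~\ref{lem:repair}
another $b$ times. The result has depth $0$, margin $m$ and error at most
$\gamma_\Gamma$. Its trace $f$ takes values in $|\Kf_0|$ and is homotopic in $|\Kf|$ to
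the realisation of $\phi$. By Lemma~\ref{lem:average}, $\sem f$ is null-homotopic, so
$\phi$ is solvable by Proposition~\ref{prop:transfer}.
\end{proof}

Given a point $\star:[\ ]$ in $\Gamma$, an \emph{$n$-loop} is a Kan cell in $n$ variables
whose faces are all $\star$. It denotes an element of $\pi_n(X_\Gamma,\star)$.

\begin{cor}\label{cor:loops}
Let $t$ and $t'$ be solutions of the same $n$-sphere $\phi$ over $\Gamma$, both of depth at
most $k$, where $n\ge N_\Gamma\,2^{140k}$. Then
$[\,\phi\mid\ell=0\mapsto t\mid\ell=1\mapsto t'\,]$ is solvable. In particular, an $n$-loop
that denotes a nontrivial element of $\pi_n(X_\Gamma,\star)$ has depth greater than
$\frac1{140}(\log_2n-\log_2N_\Gamma)$.
\end{cor}
\begin{proof}
The sides of $\phi$ are faces of $t$, so the new boundary has depth at most $k$ and
Theorem~\ref{thm:main} applies. For the second claim take $t'=\star$ and use
Lemma~\ref{lem:sound}.
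\end{proof}

For instance, $S^2$ has infinitely many nonzero homotopy groups \cite{serre}. Over any
context presenting it, loops of bounded depth reach nonzero elements in only finitely many
of them.

\begin{cor}\label{cor:decide}
Fix a contortion theory, a context $\Gamma$ and a number $k$. There is a polynomial-time
algorithm which, given a well-formed boundary over $\Gamma$ of any dimension whose sides are
terms of depth at most $k$, decides whether it is solvable.
\end{cor}
\begin{proof}
Put $N=N_\Gamma\,2^{140k}$. By Lemma~\ref{lem:sphere} and Theorem~\ref{thm:main}, we can
either answer ``yes'' from the constraints alone, or pass to a sphere in fewer than $N$
variables. Every subterm of that sphere lies in a dimension context with at most $N+k$
variables. Up to renaming and equality, there are only finitely many dimension terms and
cells of depth at most $k$ in so few variables. So we can evaluate the sides bottom-up using
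finite tables, and look up the answer in one more finite table.
\end{proof}

The solutions here may have any depth. The algorithm depends on $\Gamma$ and $k$, and the
proof gives no way to compute its last table from them.

In contrast to the situation for plain cubical sets \cite{krrz}, the solutions provided by
Theorem~\ref{thm:main} may need fillers even when $k=0$, however large the dimension is.

\begin{exa}\label{exa:nocontortion}
Let $\Gamma_{\mathrm{EH}}$ be the context from the introduction:
\[
\star:[\ ],\quad a(i,j):[\,\partial i\mapsto\star\mid\partial j\mapsto\star\,],\quad
b(i,j):[\,\partial i\mapsto\star\mid\partial j\mapsto\star\,].
\]
In the Dedekind or De~Morgan theory, any nonempty list $\vec x$ of variables gives a sphere
\[
\textstyle[\,i=0\mapsto a(\bigwedge\vec x,\bigvee\vec x)\mid
i=1\mapsto b(\bigwedge\vec x,\bigvee\vec x)\mid\partial\vec x\mapsto\star\,].
\]
Neither of the first two sides equals $\star$, and they use different hypotheses. So no
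contorted cell solves it.
\end{exa}

\section{Building Whitehead products of logarithmic depth}\label{sec:upper}

We now show that the order $\log n$ is attained over $\Gamma_{\mathrm{EH}}$, whose space is
$X=S^2\vee S^2$. The terms below are cartesian, so they exist in all four theories. The
boundary \eqref{eq:whitehead} expresses a Whitehead product as a sphere. To iterate the
product we turn this sphere into a loop, with a cost in depth that does not depend on the
dimension.

\begin{lem}\label{lem:whitehead}
Let $t$ be an $m$-loop and $t'$ an $m'$-loop over $\Gamma_{\mathrm{EH}}$, with $m,m'\ge2$,
both of depth at most $k$. There is an $(m+m'-1)$-loop of depth at most $k+3$ that denotes
their Whitehead product, up to sign.
\end{lem}
\begin{proof}
Write the loops in disjoint variables as $t(\vec x,i)$ and $t'(\vec y,j)$, and let $\ell$ be
fresh. We suppress the arguments $\vec x$ and $\vec y$. Put
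\begin{align*}
A(i,\ell)&=\kfill{0}{i}{i'}{\partial\vec x\mapsto\star\mid\ell=0\mapsto\star\mid
  \ell=1\mapsto t(i')}{\star},\\
B(j,\ell)&=\kfill{0}{j}{j'}{\partial\vec y\mapsto\star\mid\ell=0\mapsto\star\mid
  \ell=1\mapsto t'(j')}{\star}.
\end{align*}
Then $A$ is $t$ at $\ell=1$, and is $\star$ on the faces $\partial\vec x$, $i=0$ and $\ell=0$.
The cell $B$ behaves likewise. In particular $A(1,\ell)$ and $B(1,\ell)$ are $\star$ at both
endpoints of $\ell$. These equations make the following fillers well formed:
\begin{align*}
C(i,\ell)&=\mathsf{fill}^{0\to i}\,i'.\left[\begin{array}{ll}
  \partial\vec x\mapsto B(1,\ell)&\mid\ \ell=0\mapsto\star\\
  \partial\vec y\mapsto A(i',\ell)&\mid\ \ell=1\mapsto t(i')
  \end{array}\right]B(1,\ell),\\
D(j,\ell)&=\mathsf{fill}^{1\to\ell}\,\ell'.\left[\begin{array}{ll}
  \partial\vec x\mapsto B(j,\ell')&\mid\ j=0\mapsto A(1,\ell')\\
  \partial\vec y\mapsto A(1,\ell')&\mid\ j=1\mapsto C(1,\ell')
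  \end{array}\right]t'(j).
\end{align*}
The depths of $A,B,C,D$ are at most $k+1$, $k+1$, $k+2$ and $k+3$. Consider
\[
\left[\begin{array}{lll}
\partial\vec x\mapsto B(j,\ell)&\mid\ i=0\mapsto B(j,\ell)&\mid\ i=1\mapsto D(j,\ell)\\
\partial\vec y\mapsto A(i,\ell)&\mid\ j=0\mapsto A(i,\ell)&\mid\ j=1\mapsto C(i,\ell)
\end{array}\right].
\]
This is a boundary: the sides $A$ and $B$ meet in $\star$, and each overlap involving $C$ or
$D$ is prescribed by a side or the base of that filler. By Lemma~\ref{lem:sound} it denotes a
homotopy, in direction $\ell$, of maps $\partial([0,1]^m\times[0,1]^{m'})\to X$.

At $\ell=1$ the first row is $t'$ and the second is $t$, which is the definition of the
Whitehead product. At $\ell=0$ every side is $\star$ except for $D(j,0)$. So $D(j,0)$ is a
loop. Since $X$ is simply connected, it denotes the same class up to sign.
\end{proof}

\begin{thm}\label{thm:tight}
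For every $n\ge2$ there is a cartesian $n$-loop over $\Gamma_{\mathrm{EH}}$ of depth at most
$6\lceil\log_2n\rceil$ that denotes an element of infinite order in $\pi_n(S^2\vee S^2)$.
Consequently, in each of the four contortion theories, the least depth of an unsolvable
$n$-sphere over $\Gamma_{\mathrm{EH}}$ is $\Theta(\log n)$ as $n\to\infty$. So is the least
depth of an $n$-loop that denotes a nonzero class.
\end{thm}
\begin{proof}
Define Whitehead products $u_w\in\pi_{w+1}(X)$ by
\[
u_1=a,\qquad u_2=[a,b],\qquad u_{2w+1}=[u_w,u_{w+1}],\qquad
u_{2w+2}=[u_{2w+1},u_1]\qquad(w\ge1).
\]
For $w\ge3$, at most two steps of the recursion lead from $w$ to indices at most
$\lceil w/2\rceil$. So brackets are nested at most $2\lceil\log_2w\rceil$ deep in $u_w$. By
Lemma~\ref{lem:whitehead}, $\pm u_{n-1}$ is denoted by a loop of depth at most
$6\lceil\log_2n\rceil$.

The Pontryagin algebra $H_*(\Omega X;\mathbb Q)$ is the free associative algebra on $a$ and $b$
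in degree one \cite{bs}. The Hurewicz map
$\pi_{w+1}(X)\cong\pi_w(\Omega X)\to H_w(\Omega X;\mathbb Q)$ takes Whitehead products to graded
commutators, up to sign \cite{samelson}. We show by induction that the image $U_w$ of $u_w$ is
nonzero, which implies that $u_w$ has infinite order. This is clear for $w\le2$. Note that $U_w$
is a combination of words of length $w$, all containing both letters if $w\ge2$.

For $w\ge3$ we have $U_w=\pm U_vU_{v'}\pm U_{v'}U_v$, where $v$ and $v'$ are coprime and not both
$1$. Let $W$ and $W'$ be the lexicographically greatest words in $U_v$ and $U_{v'}$. The greatest
words in the two products are $WW'$ and $W'W$. If these were equal, $W$ and $W'$ would be powers
of a common word, which by coprimality would be a single letter. But one of them contains both
letters. Hence $U_w\ne0$.

Placing the $n$-loop on one face and $\star$ on all others gives an $(n+1)$-sphere, which is
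unsolvable by Lemma~\ref{lem:sound}. This proves the upper bounds in the last two claims. The lower
bounds are Theorem~\ref{thm:main} and Corollary~\ref{cor:loops}.
\end{proof}

\section{Future and related work}

We have made no attempt to optimise the constant $140$, and our bounds apply only in dimensions far
beyond those met in formalisation. Theorem~\ref{thm:main} gives no bound on the depth of the
solution, and it would be interesting to know whether goals of bounded depth over a fixed context
have solutions of bounded depth whenever they are solvable. We also do not know whether logarithmic
depth is attained over the context of a single $2$-sphere, where all classes in high dimension have
finite order. Finally, we have treated only the language of \cite{dcm}. We expect the argument to
adapt to the more general constraints of \cite{cchm,chm}, but it says nothing about the length of
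definitions that use recursion, transport or univalence.

The closest earlier result is the theorem of Kennett, Riehl, Roy and Zaks
\cite[Theorems~2.12 and~2.14]{krrz} that $d$-skeletal plain cubical sets are $2d$-coskeletal, and in
general no better. Their extremal example is the $d$-dimensional form of \eqref{eq:whitehead}. In
their setting the threshold is exact and depends only on $d$. Ours depends on the context and is
sharp only up to the constant in the exponent, but it covers all four contortion theories and goals
of every depth. Quantitative homotopy theory bounds the Lipschitz constants of maps and
null-homotopies, usually with the domain held fixed; see for example \cite{cdmw}. Here the target is
fixed and the dimension of the domain grows.

Cheng, Cheng and Wang \cite{ccw} and Braga, Gartland, Lancien, Motakis, Perneck\'a and Schlumprecht
\cite{bglmps} use Poincar\'e inequalities to obstruct equi-uniformly continuous maps of nonzero degree
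between spheres of Banach spaces. Lemma~\ref{lem:average} is an averaging argument of the same kind.
Applied directly to denotations, our version would need a dimension exponential in the Lipschitz
constant, and so would bound the depth from below only by order $\log\log n$. Reaching $\log n$ is the
purpose of Lemmas~\ref{lem:peel} and~\ref{lem:repair}.

The strategy of removing one layer at a time by random restriction comes from lower bounds for
bounded-depth circuits \cite{ajtai,fss,hastad}, and repairing an almost consistent object by majority
is familiar from self-correction \cite{blr}. The additional difficulty for cubes is that the
simplification has to vary continuously over the whole parameter space, including the places where a
filler passes from typically surviving to typically disappearing. The unfolding $\tau^s$ provides that
transition.

\end{document}
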